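# Adversarial Generalization of Nonexpansive Graph Convolutional Networks: The Cost of Depth Is Logarithmic at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) are trained adversarially to protect node classification, and their weight norms are controlled to keep the generalization gap small. We determine how many labels depth itself costs once the norms are controlled. We consider GCNs with $\ell_\infty$-nonexpansive layers, no biases, and coordinatewise activations that fix zero. At fixed small accuracy and fixed feature dimension, the worst-case number of labels needed for uniform generalization under feature attacks is $\Theta(\log\min\{L,K,\log n\})$. Here $L$, $K$ and $n$ bound the depth, the number of allowed perturbations and the number of nodes. The lower bound uses ReLU networks of width three on undirected graphs, and it also holds for the nodewise $\ell_\infty$ attack. The upper bound is independent of width, and its $O(\log L)$ form covers edge attacks as well. Its constant is exponential in a power of the inverse accuracy. In contrast, MaxMin networks of width six can need $\Omega(L)$ labels without any attack.

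## 1. Introduction

A GCN classifies a node by repeatedly averaging and transforming the features around it (Kipf & Welling, 2017). Each further layer adds parameters and exposes the prediction to more nodes that an attacker can alter. Both effects suggest that deep networks should need many more labels to generalize robustly.

Cao et al. (2025) study this question in the transductive setting, for a perturbation shared by all nodes. Their bound for an $L$-layer GCN of width $v$ contains the factor $v\,g^L\prod_t\rho_tw_t$. Here $g$ is the norm of the graph filter, $\rho_t$ is the Lipschitz constant of the activation, and $w_t$ bounds the weights. With the random walk filter and $\rho_t=w_t=1$, depth disappears from their statement. Counting parameters, on the other hand, gives a sample size of order $v^2L\log L$. This raises the question of what the true dependence on depth is, and whether it changes when different nodes receive different perturbations.

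We answer this question for nonexpansive GCNs without biases, at fixed accuracy. Our contributions are the following.

- **Upper bound.** For coordinatewise activations that fix zero and $d$ input features, $O(d\log(2dL))$ labels suffice at every width and under every attack on bounded features or edges. For feature attacks, $L$ can be replaced by $\log n$. For the shared perturbation, depth can be removed entirely.
- **Lower bound.** The logarithm is necessary. ReLU networks with one feature and width three need $\Omega(\log L)$ labels under the nodewise $\ell_\infty$ attack. For general feature attacks and large $L\ge d$, the order $d\log L$ is exact.
- **The role of the activation.** With MaxMin activations, $\Omega(L)$ labels can be necessary without any attack. These activations satisfy the assumptions of Cao et al., so their stated bound needs a depth factor.

*Table 1.* Dependence of the sample size on depth, at fixed accuracy and with products of norms factored out. The norm constraints differ between rows.

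| Reference | Model | Attack | Dependence on $L$ |
|---|---|---|---|
| Golowich et al. (2018) | Feedforward | None | $O(L)$ |
| Xiao et al. (2022) | Feedforward | Features | $O(L\log L)$ |
| Sun & Lin (2024); Liang et al. (2026) | Graph-level GNN | Features, edges | Polynomial |
| Cao et al. (2025) | Node-level GCN | Shared | None stated; see Remark 4.16 |
| Theorem 4.10 | Node-level GCN | Features, edges | $O(\log L)$ |
| Theorem 4.12 | Node-level GCN | Nodewise | $\Omega(\log L)$ |

## 2. Related Work

**Adversarial generalization.** Xiao et al. (2022) cover the weight space, Mustafa et al. (2022) cover the perturbation set, and Xiao et al. (2024) use layerwise uniform covers. Cao et al. (2025) carry the second method to node classification. Sun and Lin (2024) and Liang et al. (2026) give PAC-Bayesian bounds for graph classification, with polynomial depth factors. For abstract classes, Attias et al. (2019) bound the cost of $K$ perturbations in terms of $K$. Montasser et al. (2019) enlarge a robust loss class by giving each hypothesis its own vulnerable perturbation. Our lower bound uses that device, with layers playing the role of hypotheses.

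**Depth under norm constraints.** For our weight constraint, Golowich et al. (2018) obtain the rate $\sqrt{(L+\log d)/m}$ without a graph or an attack. Nakhleh and Nowak (2026) show that depth saturates for univariate ReLU networks. Anil et al. (2019) and Zhang et al. (2022) show that coordinatewise activations limit the expressiveness of nonexpansive networks, and that sorting avoids this limit. On a graph there is a further issue: the layer at which a nonlinearity acts determines how much averaging precedes it. This is the source of our logarithm.

**Techniques.** We use interval bound propagation (Gowal et al., 2018) and Maurey's sampling argument (Pisier, 1981). Random descriptions of networks appear in Daniely and Granot (2019). Our voting trees follow the branching representations of semilinear equations (McKean, 1975; Etheridge et al., 2017). Recording only the update rounds of multiplicative weights is an idea used by Hardt and Rothblum (2010).

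## 3. Preliminary

A graph has $n$ nodes, features $X\in[-1,1]^{n\times d}$, labels $y_i\in\{\pm1\}$, and a row-stochastic filter $P$. The main example is the random walk filter $(D+I)^{-1}(A+I)$, where $A$ and $D$ are the adjacency and degree matrices. A GCN computes
$$H^0=X,\qquad H^t=\sigma_t(PH^{t-1}W_t),\quad t=1,\dots,L.$$
The columns of $H^t$ are its *channels*. The last layer has one channel, and $f(P,X,i)=H^L_i$. We call any triple $(P,X,i)$, with any number of nodes, an *input*.

An *attack* is a nonempty set $\mathcal B$ of pairs $(\tilde P,\tilde X)$ with $\tilde P$ row-stochastic and $\tilde X\in[-1,1]^{n\times d}$. It is a *feature attack* if $\tilde P=P$ throughout. The *nodewise attack* of budget $\theta$ allows $\tilde X=X+\Delta$ whenever all entries of $\Delta$ lie in $[-\theta,\theta]$. The *shared attack* of Cao et al. also requires the rows of $\Delta$ to be equal.

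As in their work, the adversarial loss is maximized separately at each node:
$$\tilde\ell_i(f)=\sup_{(\tilde P,\tilde X)\in\mathcal B}\ell\big(f(\tilde P,\tilde X,i),y_i\big).$$
The training set $S$ consists of $m$ nodes drawn uniformly without replacement. The other $u=n-m$ nodes form the test set, and we assume $1\le m\le u$. The uniform gap of a class $\mathcal F$ is
$$\mathrm{Gen}(\mathcal F)=\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i\in S}\tilde\ell_i(f)-\frac1u\sum_{i\notin S}\tilde\ell_i(f)\Big|.$$

**Definition 3.1.** The covering number $K_\epsilon\le\infty$ of an attack is the least size of a subset $\mathcal B'\subseteq\mathcal B$ such that every $(\tilde P,\tilde X)\in\mathcal B$ has some $(\tilde P,X')\in\mathcal B'$ with $X'$ entrywise within $\epsilon$ of $\tilde X$.

## 4. Main Results

We first bound the gap for all attacks, and then give lower bounds for specific networks. Proofs are in Appendix A.

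### 4.1. Upper Bound on the Adversarial Generalization Gap

**Assumption 4.1.** Every column of every $W_t$ has $\ell_1$ norm at most 1. Equivalently, $\|xW_t\|_\infty\le\|x\|_\infty$ for all row vectors $x$.

**Assumption 4.2.** Each channel has a scalar 1-Lipschitz activation that vanishes at zero.

**Assumption 4.3.** The loss $\ell(\cdot,y):[-1,1]\to[0,1]$ is 1-Lipschitz.

Let $\mathcal F_{d,L}$ be the class of all $L$-layer networks that satisfy Assumptions 4.1 and 4.2. Widths and activations vary freely within the class.

*Remark* 4.4. The unit constants are a normalization. For a nonnegative filter with row sums at most $g$, divide layer $t$ by $\prod_{s\le t}g\rho_sw_s$ and by the bound on the features. The rescaled filter has row sums at most 1. An auxiliary absorbing node with zero features makes it stochastic without changing any prediction.

Fix $\epsilon\in(0,1/2]$, and put
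$$\eta=\epsilon/20,\qquad r=\lceil\eta^{-5}\rceil,\qquad k=\lceil12r/\eta\rceil.$$
We write $C_\epsilon$ for quantities that depend only on $\epsilon$ and are at most $\exp(\epsilon^{-C})$ for an absolute constant $C$.

**Definition 4.5.** A *voting tree* $a$ has a layer $t_a\in\{0,\dots,L\}$ and, given $(P,X)$, a value $U_a\in[-1,1]^n$. For $t\ge t_a$, write $U_a^t=P^{t-t_a}U_a$.

- A *leaf* has layer 0. Its value is a specified column of $X$, or the negative of that column.
- A *gate* has $r$ children $b_1,\dots,b_r$, which are voting trees of layer at most $t_a$, and a rule $\beta:\{\pm1\}^r\to\{\pm1\}$. Its value is $U_a(i)=\bar\beta\big(U^{t_a}_{b_1}(i),\dots,U^{t_a}_{b_r}(i)\big)$, where $\bar\beta$ is the multilinear extension of $\beta$.

The prediction of the tree is $F_a(P,X,i)=U_a^L(i)$. Let $\mathcal T$ be the finite set of voting trees of height at most $k$.

**Lemma 4.6.** *For each $f\in\mathcal F_{d,L}$ there is a distribution on $\mathcal T$ such that $|f-\mathbb E_aF_a|\le\epsilon$ on all inputs.*

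**Lemma 4.7.** *There is $N\le C_\epsilon d$ such that every distribution on $\mathcal T$ admits trees $a_1,\dots,a_N\in\mathcal T$ with $|\mathbb E_aF_a-\frac1N\sum_jF_{a_j}|\le\epsilon$ on all inputs.*

*Remark* 4.8. Neither the number of trees nor their size depends on $L$. Depth now enters only through the layers attached to the gates. The next lemma limits how many layers can be told apart.

**Lemma 4.9.** *Fix nodes $i_1,\dots,i_m$, an attack $\mathcal B'$, and $\Lambda\ge1$. Suppose that $L\le\Lambda$, or $|\mathcal B'|\le\Lambda$, or $\mathcal B'$ is a feature attack and $\log_2n\le\Lambda$. Then $\mathcal T$ has an $\epsilon$-cover $\mathcal S\subseteq\mathcal T$, with $\log|\mathcal S|\le C_\epsilon\log(2d\Lambda)$, in the pseudometric*
$$\frac1m\sum_{s=1}^m\ \sup_{(\tilde P,\tilde X)\in\mathcal B'}\big|F_a(\tilde P,\tilde X,i_s)-F_{a'}(\tilde P,\tilde X,i_s)\big|.$$

**Theorem 4.10.** *Suppose Assumptions 4.1–4.3 hold. Let $\Lambda=\min\{L,K_\epsilon\}$ for a general attack and $\Lambda=\min\{L,K_\epsilon,\log_2n\}$ for a feature attack. With probability at least $1-\delta$,*
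$$\mathrm{Gen}(\mathcal F_{d,L})\le16\epsilon+C_\epsilon\sqrt{\frac{d\log(2d\Lambda)}m}+\sqrt{\frac{2\log(1/\delta)}m}.$$
*The first two terms also bound the expected gap.*

*Remark* 4.11. The shared attack has $K_\epsilon\le(2/\epsilon)^d$. Its expected gap is therefore at most $16\epsilon+C_\epsilon d/\sqrt m$, for every graph, width and depth.

### 4.2. Lower Bounds for Specific GCNs

All examples use a simple undirected graph with an even number of nodes, its random walk filter, and the scaled hinge loss $\ell(z,y)=(1-yz)/2$. In each example, one graph works for every $m\le n/2$.

**ReLU GCN.** We use networks that measure the Jensen gap of the ReLU across one propagation step. An attacker can make this gap positive at any step where the neighborhood branches. The graph can thus prescribe, for each group of nodes, an arbitrary set of vulnerable layers.

**Theorem 4.12.** *Let $0<\theta\le1$. In each case below, a class $\mathcal F\subseteq\mathcal F_{d,L}$ of ReLU networks of width at most $3d$ satisfies*
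$$\mathbb E\,\mathrm{Gen}(\mathcal F)\ge2^{-10}\,\theta\min\{1,\sqrt{h/m}\}.$$

*(a) For $d=1$ and $L\ge7$, this holds with $h=\lfloor\log_2(L-3)\rfloor$ on a graph with $L^{O(L)}$ nodes. The attack may be the nodewise attack of budget $\theta$, or a subset of it with at most $L$ elements.*

*(b) For every $d$ and every $L\ge L_0$, this holds with $h\ge c_0d\log L$ on some graph, for a finite subset of the nodewise attack. Here $c_0,L_0>0$ are absolute constants.*

Let $m^*(\epsilon,d,L,K,n)$ be the least $m_0$ such that $\mathbb E\,\mathrm{Gen}(\mathcal F_{d,L'})\le\epsilon$ whenever $m_0\le m\le u$. This is required for all $L'\le L$, all labeled graphs with at most $n$ nodes, all losses satisfying Assumption 4.3, and all feature attacks with at most $K$ elements. We allow $K$ and $n$ to be infinite.

**Corollary 4.13.** *Fix $0<\epsilon<2^{-10}$. For fixed $d$, as $\min\{L,K,\log n\}\to\infty$,*
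$$m^*=\Theta\big(\log\min\{L,K,\log n\}\big).$$
*If $K=n=\infty$ and $L\ge\max\{d,L_0\}$, then $m^*=\Theta(d\log L)$, with constants that depend only on $\epsilon$.*

*Remark* 4.14. The graphs in Theorem 4.12(a) are necessarily large. By Theorem 4.10, any feature attack that forces $\Omega(\log L)$ labels at fixed $d$ and $\epsilon$ needs $\log n\ge L^{\Omega(1)}$.

**MaxMin GCN.** The MaxMin activation sorts the channels in pairs (Anil et al., 2019). It fixes zero and is 1-Lipschitz in the $\ell_\infty$ norm, but it is not coordinatewise.

**Proposition 4.15.** *For $d=2$ and $L\ge4$, there are a graph and a class $\mathcal F$ of $L$-layer MaxMin networks of width six, with a linear last layer and weights satisfying Assumption 4.1, such that without any attack*
$$\mathbb E\,\mathrm{Gen}(\mathcal F)\ge2^{-10}\min\{1,\sqrt{(L-2)/m}\}.$$

*Remark* 4.16. This matches the parameter-counting rate up to a factor $O(\sqrt{\log L})$. MaxMin satisfies Assumption 4.10 of Cao et al. (2025). Read their Proposition 4.14 uniformly over the class and with the induced weight norm, as in its proof. At $m=u$ it would give an expected gap $O(m^{-1/2})$ independent of $L$, which Proposition 4.15 excludes. The last step of their display (8) omits a sum over the layers.

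## 5. Conclusion

For nonexpansive GCNs with coordinatewise activations, the worst-case label cost of depth at fixed accuracy is logarithmic. The cost comes from the attacker's ability to choose the layer at which a perturbation takes effect. At fixed feature dimension it vanishes for the shared attack, while sorting activations make it at least linear. The optimal dependence on the accuracy remains open; see Appendix C.

## References

- Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. ICML, 2019.
- Attias, I., Kontorovich, A., and Mansour, Y. Improved generalization bounds for robust learning. ALT, 2019.
- Cao, C., Li, H., Wang, Y., Wu, R., and Chen, H. Adversarial robust generalization of graph neural networks. ICML, 2025.
- Daniely, A. and Granot, E. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- Etheridge, A., Freeman, N., and Penington, S. Branching Brownian motion, mean curvature flow and the motion of hybrid zones. Electron. J. Probab., 2017.
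- Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. COLT, 2018.
- Gowal, S., et al. On the effectiveness of interval bound propagation for training verifiably robust models. Preprint, 2018.
- Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices. Preprint, 2010.
- Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Kipf, T. and Welling, M. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- Liang, Z., Yi, X., Wen, Q., and Jin, S. PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis. arXiv:2606.06293, 2026.
- McKean, H. Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. Comm. Pure Appl. Math., 1975.
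- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2018.
- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- Mustafa, W., Lei, Y., and Kloft, M. On the generalization analysis of adversarial learning. ICML, 2022.
- Nakhleh, J. and Nowak, R. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- Sun, T. and Lin, J. PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038, 2024.
- Vatutin, V. and Mikhailov, V. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl., 1982.
- Xiao, J., Fan, Y., Sun, R., and Luo, Z.-Q. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.
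- Xiao, J., Sun, R., Long, Q., and Su, W. Bridging the gap: Rademacher complexity in robust and standard generalization. COLT, 2024.
- Zhang, B., Jiang, D., He, D., and Wang, L. Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. NeurIPS, 2022.

## A. Proof of Main Results

### A.1. Proof of the Upper Bound

The value $\bar\beta(x)$ is the expectation of $\beta$ on independent signs with means $x_1,\dots,x_r$. In particular, $|\bar\beta(x)-\bar\beta(x')|\le\|x-x'\|_1$ on $[-1,1]^r$. A tree can be negated by negating its root.

*Proof of Lemma 4.6.*

**Step 1: the total nonlinearity is bounded.** For an input channel $c$, put $I_c=[-1,1]$. For any other channel $c$, with incoming weights $w_{c'}$ and activation $\sigma_c$, put
$$J_c=\sum_{c'}w_{c'}I_{c'},\qquad I_c=\sigma_c(J_c).$$
These are closed subintervals of $[-1,1]$ containing 0, and $|J_c|=\sum|w_{c'}||I_{c'}|$. On every input, the preactivation $z_c=P\sum w_{c'}H_{c'}$ has entries in $J_c$, and $H_c=\sigma_c(z_c)$ has entries in $I_c$.

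We may negate an activation together with its outgoing weights, and we may negate $f$. So assume that $\sigma_c$ attains its minimum and maximum on $J_c$ at points $x_-\le x_+$, respectively.

Let $\phi_c(x)=x-\sigma_c(x)$ on $J_c$, extended by constants outside $J_c$. This function is nondecreasing and 2-Lipschitz, and it vanishes at 0. Let $\kappa_c$ be its total increase. Its increase on $[x_-,x_+]$ is $x_+-x_--|I_c|$, and $x_+-x_-\ge|I_c|$. Hence
$$\kappa_c\le(x_+-x_--|I_c|)+2\big(|J_c|-(x_+-x_-)\big)\le2(|J_c|-|I_c|).$$
Define $\Gamma_c=0$ for input channels and $\Gamma_c=\kappa_c+\sum|w_{c'}|\Gamma_{c'}$ otherwise. Induction over the layers gives
$$\Gamma_c\le4-2|I_c|\le4.\tag{1}$$

**Step 2: noise inside the nonlinearity.** Write $\phi=\phi_c$ and $\kappa=\kappa_c$. Let $z,e$ be real numbers, and let $\xi$ be random with $\mathbb E\xi^2\le\eta^5$. We claim that $Q=e-[\phi(z+e+\xi)-\phi(z)]$ satisfies
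$$\mathbb E|Q|\le\max\{|e|,2\eta\}+3\eta\kappa.\tag{2}$$

Always $|Q|\le|e|+\kappa$, and $|\xi|>\eta^2$ has probability at most $\eta$. It therefore suffices to show that $|Q|\le\max\{|e|,2\eta\}+2\eta\kappa$ when $|\xi|\le\eta^2$. Write the bracket as $\lambda(e+\xi)$ with $\lambda\in[0,2]$.

- If $\lambda\le1$, then $|Q|=|(1-\lambda)e-\lambda\xi|\le\max\{|e|,\eta^2\}$.
- If $\lambda>1$, then $|e+\xi|\le\kappa$ and $|Q|=|\xi+(\lambda-1)(e+\xi)|\le\eta^2+|e+\xi|$. This is at most $2\eta$ when $\kappa\le\eta$, and at most $|e|+2\eta\kappa$ when $\kappa>\eta$.

This proves (2).

**Step 3: the random tree.** The *null tree* is the leaf for the first feature with a uniformly random sign. Its expected value is zero. For each channel $c$ and each $s\ge0$, we define a random tree $a(c,s)$. The parameter $s$ records the nonlinearity already met on the way from the output.

For an input channel, $a(c,s)$ is the corresponding leaf. For a channel in layer $t\ge1$, it is the null tree if $s>1/\eta$.

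In the remaining case, define a *draw* as follows. With probability $|w_{c'}|$, take $\operatorname{sign}(w_{c'})\,a(c',s+\kappa_c)$. With the leftover probability, take the null tree. Put $p=\min\{1,\kappa_c\}$. With probability $1-p$, the tree $a(c,s)$ is a single draw. With probability $p$, it is a gate at layer $t$ whose children are $r$ independent draws and whose rule is
$$\beta(y)=\operatorname{sign}\Big(\psi\Big(\frac1r\sum_ly_l\Big)-\zeta\Big),\qquad\psi(x)=x-\frac{\phi_c(x)}p.$$
Here $\zeta$ is an independent uniform variable on $[-1,1]$. Since $\phi_c(x)$ has the sign of $x$ and $|\phi_c(x)|\le\min\{\kappa_c,2|x|\}$, the function $\psi$ maps $[-1,1]$ into itself. Thus $\mathbb E_\zeta\beta(y)=\psi(\frac1r\sum y_l)$. The construction depends only on the network.

**Step 4: the bias.** Let $\tilde H_{c,s}=\mathbb EU^t_{a(c,s)}$, where $t$ is the layer of $c$. We prove by induction over the layers that
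$$\|\tilde H_{c,s}-H_c\|_\infty\le\eta(2+s+4\Gamma_c).\tag{3}$$
This is clear for input channels and for $s>1/\eta$.

Otherwise, the expected value of a draw at layer $t$ is $\tilde z=P\sum w_{c'}\tilde H_{c',s+\kappa_c}$. Let $\bar Y$ be the average of $r$ independent signs with mean $\tilde z(i)$. Multilinearity and independence give
$$\tilde H_{c,s}(i)=\tilde z(i)-\mathbb E\phi_c(\bar Y),\qquad\text{whereas}\qquad H_c(i)=z_c(i)-\phi_c(z_c(i)).$$
Apply (2) with $z=z_c(i)$, $e=\tilde z(i)-z_c(i)$ and $\xi=\bar Y-\tilde z(i)$, noting that $\mathbb E\xi^2\le1/r$. By induction,
$$\max\{|e|,2\eta\}\le\eta\big(2+s+\kappa_c+4(\Gamma_c-\kappa_c)\big).$$
Adding $3\eta\kappa_c$ gives (3). By (1), the bias at the output channel with $s=0$ is at most $18\eta$.

**Step 5: the height.** Put $B=2/\eta$. For $s\le B$, we claim that $a(c,s)$ has height at least $j$ with probability at most $(r(B-s))^j/j!$. This is clear for $j=0$ and for leaves. Otherwise $x=B-s-\kappa_c\ge0$. Induction over the layers and a union bound over the children give the bound
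$$\frac{(rx)^j}{j!}+\kappa_cr\frac{(rx)^{j-1}}{(j-1)!}\le\frac{r^j(x+\kappa_c)^j}{j!},$$
as claimed.

Since $k\ge6rB$, the output tree has height at least $k$ with probability at most $2^{-k}\le\eta$. Replace it by the null tree in that event. The total bias is at most $19\eta\le\epsilon$. ∎

**Random walk notation.** For an input $(P,X,i)$, let $Z_L=i$, and draw $Z_{t-1}$ from row $Z_t$ of $P$. Write $\mathbb E_t$ for conditional expectation given $Z_L,\dots,Z_t$, and put $V_a=U_a(Z_{t_a})$. The Markov property gives
$$F_a=\mathbb EV_a,\qquad V_a=\bar\beta(\mathbb E_{t_a}V_{b_1},\dots,\mathbb E_{t_a}V_{b_r})\ \text{ for a gate }a.\tag{4}$$
In the next two proofs, $\tau=\epsilon/(4(2r)^k)$.

*Proof of Lemma 4.7.* Let $N=\alpha d$, where the integer $\alpha$ is chosen below. Draw $N$ trees independently. By symmetrization, it suffices to prove for arbitrary fixed $a_1,\dots,a_N\in\mathcal T$ that
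$$\mathbb E_\varepsilon\sup_{\text{inputs}}\Big|\frac1N\sum_l\varepsilon_lF_{a_l}\Big|\le\frac\epsilon2,\tag{5}$$
where the $\varepsilon_l$ are independent uniform signs.

The trees have at most $qN$ vertices in total, where $q=2r^k$. Let $\mathcal U_j$ be the set of vertices whose subtree has height at most $j$. Fix a $\tau$-net of $[-1,1]$ with at most $2/\tau$ points, and put $M=5\tau^{-2}\log(4q\alpha/\tau)$.

**Claim.** For $0\le j\le k$, there is a finitely supported probability measure $\mu_j$ on $[-1,1]^{\mathcal U_j}$ that depends only on the trees and has the following property. For every input, some function $\hat V$ of the walk satisfies
$$\max_{a\in\mathcal U_j}|\hat V_a-V_a|\le(2r)^j\tau,\qquad\mathbb E\log\frac1{\mu_j(\hat V)}\le dM^{j+1}.$$

For $j=0$, round the $d$ features of $Z_0$ to the net. Let $\mu_0$ be the image of the uniform measure on all rounded feature vectors.

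For the inductive step, list the pairs consisting of a gate of height $j+1$ and one of its children, in order of nonincreasing gate layer. There are at most $qN$ pairs. Let $t_s$ be the gate layer and $b_s$ the child in pair $s$, and put $p_s=\mathbb E_{t_s}\hat V_{b_s}$. Starting from $\nu_1=\mu_j$, define
$$\bar p_s=\sum_x\nu_s(x)x_{b_s},\qquad\zeta_s=\operatorname{sign}(p_s-\bar p_s)\,\mathbf 1\{|p_s-\bar p_s|>\tau\},\qquad\nu_{s+1}(x)\propto\nu_s(x)e^{\tau\zeta_sx_{b_s}}.$$
Hoeffding's lemma gives
$$\log\nu_{s+1}(\hat V)-\log\nu_s(\hat V)\ge\tau\zeta_s(\hat V_{b_s}-\bar p_s)-\tau^2\zeta_s^2/2.$$
Because of the ordering, $\zeta_s$ and $\bar p_s$ are functions of $Z_L,\dots,Z_{t_s}$. We can therefore replace $\hat V_{b_s}$ by $p_s$ in expectation, so the right side has expectation at least $\tau^2\mathbb E\zeta_s^2/2$. Summing over $s$ gives
$$\mathbb E\sum_s\zeta_s^2\le2\tau^{-2}dM^{j+1}.$$

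Now form a record. Its symbol $s$ is blank if $\zeta_s=0$, and otherwise consists of $\zeta_s$ and the rounding of $p_s$. The record determines every $\nu_s$ and $\bar p_s$ without reference to the input. Hence it determines an estimate in $[-1,1]$ of every $p_s$, with error at most $\tau$. Inserting these estimates in (4) extends $\hat V$ to $\mathcal U_{j+1}$, with error at most $r((2r)^j\tau+\tau)\le(2r)^{j+1}\tau$.

Consider the distribution on records in which each symbol is independently nonblank with probability $1/(q\alpha)$, and is then uniform. It gives our record a negative log-probability of at most
$$2d+\log(4q\alpha/\tau)\sum_s\zeta_s^2.$$
Let $\mu_{j+1}$ be the image, under the extension just described, of the product of $\mu_j$ and this distribution. The new expected negative log-probability is at most
$$dM^{j+1}+2d+2\tau^{-2}\log(4q\alpha/\tau)\,dM^{j+1}\le dM^{j+2}.$$
This proves the claim.

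To deduce (5), let $\lambda>0$ and put
$$\Psi(\varepsilon)=\log\sum_x\mu_k(x)\,2\cosh\Big(\lambda\sum_l\varepsilon_lx_{a_l}\Big).$$
Then $\lambda|\sum_l\varepsilon_l\hat V_{a_l}|\le\Psi(\varepsilon)+\log(1/\mu_k(\hat V))$. The function $\Psi$ does not depend on the input, and Jensen's inequality gives $\mathbb E_\varepsilon\Psi\le\log2+N\lambda^2/2$.

Average over the walk, take the supremum over inputs, average over the signs, and optimize $\lambda$. The left side of (5) is then at most $\epsilon/4+2\sqrt{M^{k+1}/\alpha}$. It suffices to take $\alpha\ge64\epsilon^{-2}M^{k+1}$. Since $M$ grows only logarithmically in $\alpha$, and $k$, $\log q$ and $\log(1/\tau)$ are polynomial in $1/\epsilon$, some $\alpha\le C_\epsilon$ does this. ∎

*Proof of Lemma 4.9.* For a random variable $V$ defined for each input, put
$$\|V\|=\frac1m\sum_s\sup_{\mathcal B'}\mathbb E|V|,$$
where the walk in term $s$ starts at $i_s$. Each $\mathbb E_t$ is a contraction for this seminorm.

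Every tree $b$ has a nondecreasing function $\Phi_b:\{t_b,\dots,L\}\to[0,4\Lambda]$ such that
$$\|\mathbb E_tV_b-\mathbb E_{t'}V_b\|^2\le\Phi_b(t)-\Phi_b(t')\qquad(t_b\le t'\le t).\tag{6}$$
We check this in the three cases.

- If $L\le\Lambda$, take $\Phi_b(t)=4t$.
- If $|\mathcal B'|\le\Lambda$, take $\Phi_b(t)=\frac1m\sum_s\sum_{\mathcal B'}\mathbb E(V_b-\mathbb E_tV_b)^2$. Orthogonality of martingale increments and Jensen's inequality give (6).
- For a feature attack, let $\pi_t$ be the conditional law of $Z_{t_b}$ given $Z_L,\dots,Z_t$. It does not depend on the features. Let $\mathsf H$ denote Shannon entropy. Since $V_b$ is a function of $Z_{t_b}$ bounded by 1, Pinsker's inequality gives
$$\big(\mathbb E|\mathbb E_tV_b-\mathbb E_{t'}V_b|\big)^2\le2\,\mathbb E\,\mathrm{KL}(\pi_{t'}\|\pi_t)=2\big(\mathbb E\mathsf H(\pi_t)-\mathbb E\mathsf H(\pi_{t'})\big).$$
Take $\Phi_b(t)=\frac2m\sum_s\mathbb E\mathsf H(\pi_t)\le2\log n$.

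We now build sets $\mathcal S_j$ of trees of height at most $j$. Every tree $a$ of height at most $j$ will have a representative $a'\in\mathcal S_j$ with $t_{a'}\le t_a$ and $\|V_a-V_{a'}\|\le(2r)^j\tau$. The $2d$ leaves represent themselves.

Given a gate $a$ of height at most $j+1$, keep its rule and replace its children $b_l$ by their representatives $b_l'\in\mathcal S_j$. Let $\Phi=\sum_l\Phi_{b_l'}$, defined for $t\ge\max_lt_{b_l'}$. Move the gate to the least such layer $t'$ with $\lfloor\Phi(t')/\tau^2\rfloor=\lfloor\Phi(t_a)/\tau^2\rfloor$. By (6),
$$\|\mathbb E_{t_a}V_{b_l}-\mathbb E_{t'}V_{b_l'}\|\le(2r)^j\tau+\tau.$$
By (4), the new gate has error at most $(2r)^{j+1}\tau$.

For given children, there are at most $5r\Lambda/\tau^2$ possible layers $t'$. Therefore
$$|\mathcal S_{j+1}|\le2d+2^{2^r}|\mathcal S_j|^r\cdot5r\Lambda/\tau^2,$$
and so
$$\log|\mathcal S_k|\le r^k\big(\log(2d)+2^r+\log(10r\Lambda/\tau^2)\big)\le C_\epsilon\log(2d\Lambda).$$
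Since $F_a=\mathbb EV_a$, the set $\mathcal S_k$ is the required cover. ∎

*Proof of Theorem 4.10.* If $\Lambda=K_\epsilon$, let $\mathcal B'$ be a smallest cover from Definition 3.1. Otherwise let $\mathcal B'=\mathcal B$. Each network is 1-Lipschitz in $X$ for the entrywise maximum norm. Replacing $\mathcal B$ by $\mathcal B'$ thus changes each adversarial loss by at most $\epsilon$.

Fix any $m$ nodes, and apply Lemmas 4.6, 4.7 and 4.9 in turn. The loss vector of each $f$ on these nodes is within $4\epsilon$, in mean absolute distance, of the loss vector under $\mathcal B'$ of an average of $N$ trees from $\mathcal S$. There are at most $|\mathcal S|^N$ such averages. By Lemma B.2, the Rademacher complexity of the adversarial loss class is at most
$$4\epsilon+\sqrt{2\log(2|\mathcal S|^N)/m}\le4\epsilon+C_\epsilon\sqrt{d\log(2d\Lambda)/m}.$$
The training–test difference is $n/u\le2$ times the difference between the training mean and the mean over all nodes. Lemma B.1 completes the proof. ∎

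### A.2. Proofs of the Lower Bounds

Put $\tau_0=1/4000$. A *template* $T$ is a rooted tree with all leaves at distance $L\ge2$ from the root, in which every other vertex has one or two children. We say that the root is in layer $L$ and the leaves are in layer 0. The filter $P_T$ moves to a uniformly random child and fixes the leaves. The first lemma realizes templates by undirected graphs.

**Lemma A.1.** *Each template $T$ has a simple undirected graph $G_T$ with $L^{O(L)}$ nodes, partitioned into classes of even size indexed by the vertices of $T$, with the following properties.*

1. *The root class has a size that depends only on $L$, and it contains at least a $1-\tau_0^2$ fraction of the nodes.*
2. *Let $P$ be the random walk filter. Let $X$ have entries in $[-1,1]$, and let $\bar X$ consist of its class averages. Suppose $f$ has $L$ layers, satisfies Assumption 4.1, and has $\ell_\infty$-nonexpansive activations that fix zero. Then $|f(P,X,i)-f(P_T,\bar X,\mathrm{root})|\le\tau_0$ for every $i$ in the root class.*

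*Proof.* Put $Q=4L/\tau_0$, $R=2^{L+1}/\tau_0^2$ and $M=RQ^L$. The root class consists of $R$ copies of $\mathbb Z_M$, and each other class consists of one copy. There are fewer than $2^{L+1}$ other classes, which gives property 1 and the size bound.

Let $e_0=Q$ and $e_s=RQ^{s+1}$ for $1\le s<L$. For a parent at distance $s$ from the root, join each element $x$ of its class to $x+1,\dots,x+e_s$ in the class of each child.

A node at distance $1\le s<L$ has $RQ^s$ upward neighbors and at least $RQ^{s+1}$ downward neighbors. So from every nonleaf class, including the root class, the walk fails to move down with probability at most $2/Q$.

Let $\bar P$ move to a uniform downward neighbor, and let it agree with $P$ on the leaf classes. Corresponding rows of $P$ and $\bar P$ differ by at most $4/Q$ in $\ell_1$. All hidden entries lie in $[-1,1]$ and all layers are nonexpansive. Replacing $P$ by $\bar P$ therefore changes the output by at most $4L/Q=\tau_0$.

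Finally, $e_{L-1}=M$, so the connections to the leaf classes are complete. Under $\bar P$, their parents see only the class averages. By induction on $t\ge1$, the state $H^t$ is constant on each class in layer $t$, and equals the corresponding state on the template. ∎

**Lemma A.2.** *Let $h\ge2$ and $\gamma\in[1/8,1]$. Let $R_1,\dots,R_h$ be disjoint node sets of equal size that cover at least $(1-\tau_0^2)n$ nodes. Suppose that each $E\subseteq[h]$ has a vector $\lambda_E\in[-1,1]^n$ with*
$$|\lambda_E(i)-\gamma\mathbf 1\{j\in E\}|\le2\tau_0\qquad(i\in R_j).$$
*Then the largest absolute training–test difference among these vectors has expectation at least $2^{-9}\min\{1,\sqrt{h/m}\}$.*

*Proof.* Put $\omega=\min\{1,\sqrt{h/m}\}$. It suffices to bound from below the deviation of the training mean from the overall mean. Write $\lambda_E=\gamma\sum_{j\in E}\mathbf 1_{R_j}+e_E$.

The errors $e_E$ have a common envelope with mean square at most $5\tau_0^2$. Their expected largest deviation is thus at most $2\sqrt5\,\tau_0$. By Lemmas B.1 and B.2 and Jensen's inequality, it is also at most $2\tau_0\sqrt{10\log(2^{h+1})/m}$. Hence it is at most $7\tau_0\omega$.

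For the main term, let $N_j=|S\cap R_j|$ and $p=|R_j|/n\in[1/(2h),1/2]$. The variance of $N_j$ is
$$s^2=mp(1-p)\frac{n-m}{n-1}\ge\frac m{8h}.$$
Choose $E=\{j:N_j<mp\}$. By Lemma B.3, the deviation of the main term has expectation
$$\frac{\gamma h}{2m}\,\mathbb E|N_1-mp|\ge\frac{\gamma h}{4m}\min\{s^2,s\}\ge\frac\omega{256}.$$
The lemma follows because $7\tau_0<1/512$. ∎

In all the examples, every label is $-1$. Then $\tilde\ell_i(f)=\frac12(1+\sup_{\mathcal B}f)$, so the gap is half the training–test difference of $\sup_{\mathcal B}f$.

*Proof of Theorem 4.12.* Take $X=0$. ReLU networks are positively homogeneous, so it suffices to treat $\theta=1$.

**The networks.** For a feature column $x$ and $2\le t\le L-2$, define
$$f_t=\tfrac14P^{L-t-1}\big[P(P^tx)^+-(P^{t+1}x)^+\big].$$
This is a ReLU network of width three that satisfies Assumption 4.1:

- Layer 1 forms $(Px)^+$ and $(-Px)^+$. These two channels are propagated with weight 1 through layer $t$, so their difference in layer $s$ is $P^sx$.
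- Layer $t$ also forms $\frac12(P^tx)^+$, using the weights $(\frac12,-\frac12)$.
- Layer $t+1$ propagates this third channel and forms $\frac12(P^{t+1}x)^+$ in the same way.
- Layer $t+2$ takes half the difference of these two channels, which is nonnegative by Jensen's inequality. The remaining layers propagate it.

On a template, let $M_t=(P_T^tx)(Z_t)$ for the walk from the root. Then
$$f_t=\tfrac14\,\mathbb E[M_t^+-M_{t+1}^+].$$
For $B\subseteq\{2,\dots,L-2\}$, let $T_B$ be the template whose vertices in layer $t+1$ have two children exactly when $t\in B$.

If $t\notin B$, then $M_t=M_{t+1}$, so $f_t=0$ for every $x$. If $t\in B$, then $f_t\le1/8$, because $\frac12(a^++b^+)-(\frac{a+b}2)^+\le\frac12$ on $[-1,1]^2$.

For $s\in B$, let $\chi_s$ assign $\pm1$ to each leaf, according to the branch taken from layer $s+1$ to layer $s$. Set it to zero on the other vertices. For $x=\chi_s$, the variable $M_t$ is a uniform sign when $t\le s$ and is zero when $t>s$. Thus
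$$f_t(\chi_s)=\tfrac18\mathbf 1\{s=t\}.\tag{7}$$
We regard $\chi_s$ as a feature on $G_{T_B}$ that is constant on classes.

**Part (a).** Choose an injection $E\mapsto t(E)$ from the subsets of $[h]$ to $\{2,\dots,L-2\}$. Put $B_j=\{t(E):j\in E\}$. Take the disjoint union of the graphs $G_{T_{B_j}}$, and let $R_j$ be their root classes.

On template $j$, the maximum of $f_{t(E)}$ over features in $[-1,1]$ is $\frac18\mathbf 1\{j\in E\}$. By Lemma A.1, the vectors $\lambda_E=\sup_{\mathcal B}f_{t(E)}$ satisfy the hypothesis of Lemma A.2 for the nodewise attack.

The same template maxima are attained using only $2^h\le L$ perturbations. For each $E$, use $\chi_{t(E)}$ on the components $j\in E$ and zero elsewhere. This proves both statements in (a).

**Part (b).** Consider words in $\{2,\dots,L-2\}^d$. At most $2^d(L-3)^{d-\tau_0d}$ words agree with a given word in at least $\tau_0d$ positions. A greedy choice therefore gives $2^h$ words, any two of which agree in fewer than $\tau_0d$ positions, where
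$$h=\lfloor d(\tau_0\log_2(L-3)-1)\rfloor.$$
For suitable absolute constants and $L\ge L_0$, we have $h\ge\max\{2,c_0d\log L\}$. Index the words as $(t_1(E),\dots,t_d(E))$ for $E\subseteq[h]$.

Take $h$ disjoint copies of $G_{T_B}$ with $B=\{2,\dots,L-2\}$. Let $f_E$ be the average over $c\in[d]$ of $f_{t_c(E)}$ applied to feature $c$. The last preactivations of these $d$ networks are nonnegative, so the average can be taken inside the last layer. Hence $f_E\in\mathcal F_{d,L}$ has width at most $3d$.

The attack has one perturbation $\Delta^{E'}$ for each $E'\subseteq[h]$. Its column $c$ is $\chi_{t_c(E')}$ on the copies $j\in E'$ and zero elsewhere.

By (7), the template value of $f_E$ at $\Delta^{E'}$ on a copy $j\in E'$ is one eighth of the fraction of positions in which the two words agree. On the other copies it is zero. The maximum over $E'$ is therefore $1/8$ when $j\in E$, and lies in $[0,\tau_0/8]$ otherwise. Lemmas A.1 and A.2 finish the proof. ∎

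*Proof of Corollary 4.13.* Both upper bounds follow from Theorem 4.10 at accuracy $\epsilon/32$.

For the first lower bound, apply Theorem 4.12(a) with its finite attack, $\theta=1$, and depth $L'=\lfloor\min\{L,K,\sqrt{\log n}\}\rfloor$. Add zero features if $d>1$. When $L'$ is large, the graph has at most $n$ nodes. At $m=h$, the expected gap exceeds $\epsilon$, so $m^*>h=\Omega(\log\min\{L,K,\log n\})$.

The second lower bound follows in the same way from part (b). ∎

*Proof of Proposition 4.15.* Let $h=L-2$, and call the two features $a^0$ and $c^0$. For $E\subseteq[h]$, the network computes
$$a^t=Pa^{t-1},\qquad e^t=|Pa^{t-1}|,\qquad c^t=\begin{cases}\min\{Pc^{t-1},Pe^{t-1}\}&\text{if }t-1\in[h]\setminus E,\\ Pc^{t-1}&\text{otherwise,}\end{cases}$$
and outputs $c^L=Pc^{L-1}$. Each hidden layer is obtained by sorting the propagated pairs $(a,a)$, $(a,-a)$, and either $(c,e)$ or $(c,c)$. Every column of weights has a single nonzero entry, equal to $\pm1$.

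For $j\in[h]$, define a template with exactly two branching vertices. The first lies in layer $j+2$. One of its branches is a path to a leaf with $(a^0,c^0)=(1,0)$. The other contains the second branching vertex, in layer $j$, whose two leaves have features $(1,1)$ and $(-1,1)$.

Along the paths from the leaves, $c\le e=1$, so taking minima changes nothing. At the branching vertex in layer $j$, we get $(a,e,c)=(0,0,1)$. At its parent, we get $(0,0,\mathbf 1\{j\in E\})$.

At the branching vertex in layer $j+2$, the averaged value of $e$ is $\frac12$, and the state becomes $(\frac12,\frac12,\frac12\mathbf 1\{j\in E\})$. Later minima do not change this state, so the output is $\frac12\mathbf 1\{j\in E\}$.

Realize the $h$ templates by Lemma A.1, with features that are constant on classes and zero outside the leaf classes. Lemma A.2 with $\gamma=1/2$ gives the result. ∎

## B. Additional Lemmas

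For $\mathcal G\subseteq[-1,1]^n$, let $\mathfrak R_m(\mathcal G)=\mathbb E\sup_{x\in\mathcal G}|\frac1m\sum_s\varepsilon_sx_{i_s}|$, with independent uniform nodes $i_s$ and signs $\varepsilon_s$.

**Lemma B.1.** *Let $Y=\sup_{x\in\mathcal G}|\frac1m\sum_{i\in S}x_i-\frac1n\sum_ix_i|$. Then $\mathbb EY\le2\mathfrak R_m(\mathcal G)$. If $\mathcal G\subseteq[0,1]^n$, then $Y\le2\mathfrak R_m(\mathcal G)+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.*

*Proof.* The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross & Nesme, 2010). Apply this to $Y$ and $e^{\lambda Y}$, for $\lambda>0$, as functions of the vector of sample counts.

Let $Y'$ be the version of $Y$ with replacement. Symmetrization gives $\mathbb EY'\le2\mathfrak R_m$. For $\mathcal G\subseteq[0,1]^n$, bounded differences give $\mathbb Ee^{\lambda(Y'-\mathbb EY')}\le e^{\lambda^2/(8m)}$. Chernoff's bound finishes the proof. ∎

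**Lemma B.2** (Massart's lemma; see Mohri et al., 2018). *For finite $\mathcal G\subset\mathbb R^m$,*
$$\mathbb E\max_{x\in\mathcal G}|\langle\varepsilon,x\rangle|\le\max_{x\in\mathcal G}\|x\|_2\sqrt{2\log(2|\mathcal G|)}.$$

**Lemma B.3.** *A centered hypergeometric variable $Y$ with variance $s^2$ satisfies $\mathbb E|Y|\ge\frac12\min\{s^2,s\}$.*

*Proof.* A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Hence $\mathbb EY^4\le s^2+3s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s^3/\sqrt{\mathbb EY^4}\ge s^2/\sqrt{1+3s^2}$. ∎

## C. Limitations

The upper and lower bounds match at fixed accuracy only. We do not prove a gap of order $\sqrt{\log L/m}$ for all $m$, and we do not know whether $C_\epsilon$ can be made polynomial in $1/\epsilon$.

The lower bounds concern the uniform gap, which is the quantity that covering arguments control. They do not bound the risk of every learning algorithm. Their graphs are large and very irregular, and their constants are not optimized. The factor $d$ is shown to be necessary for a finite subset of the nodewise attack, and not for the full attack.

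The upper bound is stated for scalar outputs and does not cover skip connections.
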